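\documentclass{article}
\usepackage{amsmath,amssymb}

\title{A Short Proof of the Learning Curve Formula\\
for Mismatched Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\LC}{_{\rm LC}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OO}{\mathcal O}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bL}{\boldsymbol\Lambda}
\newcommand{\bk}{\mathbf k}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bphi}{\boldsymbol\phi}

\begin{document}
\maketitle

\begin{abstract}
Sollich's approximation to the learning curve of a Gaussian process
`student' with a mismatched `teacher' becomes exact for binary inputs
of large dimension. I give a short, self-contained proof, with an error
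bound that is uniform in the covariance function and holds for any
teacher. The posterior variance is the minimum of a quadratic form,
which changes little when one input component is deleted; it is
therefore almost constant. The learning curve then follows from the
symmetry between test and training inputs. No results from random
matrix theory are needed. The universal plateaux, the transitions
between them and the occurrence of arbitrarily many over-fitting maxima
are obtained as consequences.
\end{abstract}

\section{Introduction}

A Gaussian process (GP) used for regression will rarely have the
covariance function and noise level that really produced the data.
Sollich~\cite{Sol01} asked what this does to the {\em learning curve},
the average generalization error $\eps$ after $n$ examples. He derived
an approximation for $\eps$ in terms of the eigenvalues of the student
and teacher covariance functions. For $d$-dimensional binary inputs he
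reported, on the strength of a separate replica calculation, that it
becomes exact when $d\to\infty$ with $n\propto d^L$. The limiting curve
is a staircase of plateaux, possibly with an over-fitting maximum at
every step. My aim is to prove this as simply as possible.

Rigorous treatments exist under the name of kernel ridge regression.
The plateaux were established in~\cite{plateaux}. The transitions were
obtained by Misiakiewicz~\cite{Mis22} for binary and spherical inputs,
and in~\cite{sphere} for spherical ones. The proof in~\cite{Mis22}, the
closest to the present setting, splits the covariance matrix into parts
of degree below, equal to and above $L$. It controls the outer parts by
hypercontractivity and matrix concentration, proves a
Marchenko--Pastur law for the middle one, and then follows all three
through the expression for the error. Misiakiewicz and
Saeed~\cite{MisSae24}, building on Cheng and Montanari, give a general
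non-asymptotic theory, which assumes tail bounds for quadratic forms in
the leading eigenfunctions and concentration of the remainder of the
matrix. These papers also treat individual data sets, whereas I
consider only the average, as in~\cite{Sol01}. The proof below uses none
of this machinery. It treats all eigenfunctions alike, and $L$ appears
only when the final formula is evaluated.

Several of its ingredients are old. Replacing the diagonal of an
inverse covariance matrix by its average is the idea of generalized
cross-validation~\cite{CraWah79}. Its link to the learning curve,
through a derivative with respect to the noise level, is found
in~\cite{Jac20} under a Gaussianity assumption and in~\cite{Wei22}
under an assumed local random matrix law; the latter also treats noise
as an extra feature. The self-consistency step is a form of the usual
resolvent argument (see e.g.~\cite{Yas15}), and the symmetry between
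test and training inputs is used for upper bounds in~\cite{MouRos22}.
Deleting one variable at a time is familiar from the cavity
method~\cite{cavity} and from Efron--Stein inequalities~\cite{ES}. What
I have not seen elsewhere is its application to the minimum principle
for the posterior variance, in eq.~\eqref{sandwich} below. This one
inequality replaces the random matrix input of the earlier proofs.

The setting is as follows. All inputs are independent and uniform on
$\{-1,1\}^d$. The student has noise level $\sigma^2>0$ and covariance
function
\begin{equation}
C(x,x')=f(x\cdot x'/d),\qquad f(t)=\sum_{s\geq0}\lambda_st^s,\qquad
\lambda_s\geq0,\quad f(1)=1.
\label{class}
\end{equation}
The normalization costs nothing, since a common rescaling of $C$ and
$\sigma^2$ leaves the predictions unchanged.\footnote{Up to this
rescaling, \eqref{class} is the class for which the limit is taken
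in~\cite{Sol01}, where the $\lambda_s$ arise as limits of sums of
eigenvalues and add up to $f(1)$. It contains the radial basis function
(RBF) covariance $f(t)=e^{b(t-1)}$ and the Ornstein--Uhlenbeck (OU)
covariance $f(t)=\exp(-b\sqrt{1-t})$ for every $b>0$.} For
$\rho\subseteq\{1,\ldots,d\}$ let $\phi_\rho(x)=\prod_{a\in\rho}x_a$;
these functions form an orthonormal basis. Multiplying out the powers
of $x\cdot x'/d$ gives
\begin{equation}
C(x,x')=\sum_\rho\Lambda_\rho\phi_\rho(x)\phi_\rho(x'),
\label{mercer}
\end{equation}
with eigenvalues described by a simple {\em sampling rule}. Draw $s$
with probability $\lambda_s$, and then $s$ indices independently and
uniformly from $\{1,\ldots,d\}$. Then $\Lambda_\rho$ is the probability
that $\rho$ is the set of indices drawn an odd number of times.

The teacher $\theta_*=\sum_\rho c_\rho\phi_\rho$ can be any fixed or
random function, independent of the inputs, with finite
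$\Lambda^*_\rho=\av{c_\rho^2}$. (Angle brackets average over all
randomness.) For a GP teacher with covariance $f^*(x\cdot x'/d)$, the
$\Lambda^*_\rho$ are its eigenvalues. The training outputs $y^l$,
$l=1,\ldots,n$, are the values $\theta_*(x^l)$ plus independent noise
of mean zero and variance $\sigma_*^2$. Call the test input $x^0$, and
set $(\bK)_{lm}=C(x^l,x^m)+\sigma^2\delta_{lm}$ and
$(\bk)_l=C(x^l,x^0)$. The student predicts $\bk\T\bK^{-1}\mathbf y$.
The generalization error and the student's average posterior variance
are
\[
\eps=\av{[\theta_*(x^0)-\bk\T\bK^{-1}\mathbf y]^2},\qquad
\hat\eps=\av{1-\bk\T\bK^{-1}\bk}.
\]
To state Sollich's approximations, let $\kappa$ be the unique positive
solution of
\begin{equation}
\frac{\sigma^2}{\kappa}+\sum_\rho\frac{\Lambda_\rho}{\kappa+n\Lambda_\rho}=1,
\label{kappa}
\end{equation}
and put
\begin{equation}
\gamma=\sum_\rho\frac{n\Lambda_\rho^2}{(\kappa+n\Lambda_\rho)^2},\qquad
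B=\sum_\rho\frac{\kappa^2\Lambda^*_\rho}{(\kappa+n\Lambda_\rho)^2}.
\label{gammaB}
\end{equation}
With his label `LC', the approximations are\footnote{In~\cite{Sol01}
they are written as $\hat\eps\LC=\tr\bG$, where
$\bG=(\bL^{-1}+n\bI/\kappa)^{-1}$ and $\kappa=\sigma^2+\hat\eps\LC$, and
\[
\eps\LC=\hat\eps\LC\,
\frac{\sigma_*^2\tr\bG^2+n^{-1}\kappa^2\tr\bL_*\bL^{-2}\bG^2}
{\sigma^2\tr\bG^2+n^{-1}\kappa^2\tr\bL^{-1}\bG^2}.
\]
The first equation is \eqref{kappa}. The second becomes \eqref{LC} on
inserting $\tr\bG^2=\kappa^2\gamma/n$, $\tr\bL_*\bL^{-2}\bG^2=B$ and
$\tr\bL^{-1}\bG^2=\hat\eps\LC-\kappa\gamma$.}
\begin{equation}
\hat\eps\LC=\kappa-\sigma^2,\qquad
\eps\LC=\frac{B+\sigma_*^2\gamma}{1-\gamma}.
\label{LC}
\end{equation}
I will bound their errors, for all $n,d\geq1$, in terms of
\begin{equation}
\delta=\frac1n+\frac{[\ln(n+1)]^{5/2}}{\sqrt d}.
\label{delta}
\end{equation}
The result is the theorem at the end of Section~\ref{sec:proof};
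Section~\ref{sec:examples} evaluates it for $d\to\infty$.

\section{Establishing the learning curves}
\label{sec:proof}

It will be useful to vary the student's noise level, so I replace
$\sigma^2$ in $\bK$ and in \eqref{kappa} by a parameter
$\tau\in[\sigma^2,\sigma^2+1]$. Throughout this section, the constants
implied by $\OO(\cdot)$ depend on $\sigma^2$ only.

The first step is to put the test input on the same footing as the
training inputs. Let $N=n+1$, collect the values
$\phi_\rho(x^0),\ldots,\phi_\rho(x^n)$ into a vector $\bphi_\rho$, and
define the $N\times N$ matrices
\[
\bA=\tau\bI+\sum_\rho\Lambda_\rho\bphi_\rho\bphi_\rho\T
=\begin{pmatrix}\tau+1&\bk\T\\ \bk&\bK\end{pmatrix},\qquad \bQ=\bA^{-1}.
\]
The student's predictive variance for output $l$, given all the others,
is
\begin{equation}
S_l=1/Q_{ll}=\min\{\bv\T\bA\bv:\ v_l=1\}.
\label{min}
\end{equation}
The minimizer is $S_l$ times the $l$-th column of $\bQ$. Call a
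symmetric matrix {\em admissible} if, like $\bA$, it has eigenvalues
$\geq\tau$ and diagonal entries $\leq\tau+1$. For any such matrix,
comparison with the $l$-th unit vector shows that the minimum $S_l$ and
its minimizer $\bv$ obey
\begin{equation}
\tau\leq\tau|\bv|^2\leq S_l\leq\tau+1.
\label{apriori}
\end{equation}
Write $\bw$ for the minimizer in \eqref{min} at $l=0$. Block inversion
gives $\bw=(1,-\bK^{-1}\bk)$ and $S_0=\tau+1-\bk\T\bK^{-1}\bk$, and for
any vector $\bv=(v_0,\check\bv)$,
\begin{equation}
\bw\cdot\bv=S_0(\bQ\bv)_0,\qquad
\bv\T\bQ\bv=\check\bv\T\bK^{-1}\check\bv+(\bw\cdot\bv)^2/S_0.
\label{block}
\end{equation}
By symmetry all $S_l$ have the same mean $\bar S$, and at
$\tau=\sigma^2$ we have $\hat\eps=\bar S-\sigma^2$.

Without noise, the prediction error would be
$\sum_\rho c_\rho\,\bw\cdot\bphi_\rho$. The cross terms in its square
average to zero. Indeed, if $a$ belongs to just one of $\rho$ and
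$\rho'$, then reversing component $a$ of all $N$ inputs preserves $\bw$
and changes the sign of $(\bw\cdot\bphi_\rho)(\bw\cdot\bphi_{\rho'})$.
The noise adds $\sigma_*^2(\av{|\bw|^2}-1)$ to the mean squared error.
To treat this in the same way, introduce an extra mode $\rho=\circ$,
with $\Lambda_\circ=0$ and with $\bphi_\circ$ a vector of $N$ fair
random signs, independent of each other and of the inputs. (Sums over
$\rho$ will not include $\circ$.) Then, at $\tau=\sigma^2$,
\begin{equation}
\eps+\sigma_*^2=\sigma_*^2R_\circ+\sum_\rho\Lambda^*_\rho R_\rho,\qquad
R_\rho=\av{(\bw\cdot\bphi_\rho)^2}.
\label{modes}
\end{equation}

The main step is to show that {\em the predictive variances are almost
constant}:
\begin{equation}
\av{\max_l|S_l-\bar S|}=\OO(\delta).
\label{conc}
\end{equation}
The only tool needed is a standard inequality~\cite{Rio09} for bounded
martingale differences $X_j$, for instance independent variables of
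mean zero. With $\|X\|_p=\av{|X|^p}^{1/p}$ and $p\geq2$ even, it
reads\footnote{Here is a proof. Let $\av{Y|X}=0$ and $\|X\|_p>0$, and
put $Z=X+tY$ and $h(t)=\|Z\|_p^2$, which is positive by Jensen's
inequality. Then $h'(0)=0$. Dropping a non-positive term and using
H\"older's inequality,
$h''\leq2(p-1)\|Z\|_p^{2-p}\av{Z^{p-2}Y^2}\leq2(p-1)\|Y\|_p^2$. So
$\|X+Y\|_p^2\leq\|X\|_p^2+p\|Y\|_p^2$, which is also true for $X=0$.
Now add the $X_j$ one at a time.}
\begin{equation}
\Bigl\|\sum_jX_j\Bigr\|_p^2\leq p\sum_j\|X_j\|_p^2.
\label{mart}
\end{equation}
Take $p$ to be the smallest even integer $\geq2\ln N$. We can assume
$d\geq16p$, since otherwise $\delta$ is bounded below by a positive
constant and \eqref{conc} follows from \eqref{apriori}.

Begin by discarding the powers $s>p$ of $f$ from the off-diagonal
entries of $\bA$. This gives the admissible matrix
\[
\tilde\bA=\Bigl(\tau+\sum_{s>p}\lambda_s\Bigr)\bI
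+\sum_\rho\tilde\Lambda_\rho\bphi_\rho\bphi_\rho\T,
\]
where $\tilde\Lambda_\rho$ is the probability that the sampling rule
produces $\rho$ with $s\leq p$. Each off-diagonal entry has changed by
at most $|x^l\cdot x^m/d|^p$. Bounding the operator norm by the
Frobenius norm and using \eqref{mart} with exponent $2p$,
\[
\av{\|\bA-\tilde\bA\|^2}\leq N^2\av{(x^0\cdot x^1/d)^{2p}}
\leq N^2(2p/d)^p\leq N^2e^{-2p}\leq N^{-2}.
\]
Let $\tilde S_l$ be the minimum \eqref{min} for $\tilde\bA$. Using each
minimizer as a trial vector in the other problem, we get
$|S_l-\tilde S_l|\leq(1+1/\tau)\|\bA-\tilde\bA\|$ from \eqref{apriori}.
Hence $\av{\max_l|S_l-\tilde S_l|}=\OO(1/N)$, and it is enough to prove
\eqref{conc} for the $\tilde S_l$ and their common mean.

Now fix $l$, and think of the inputs as an $N\times d$ array with $d$
independent {\em columns}. Delete from $\tilde\bA$ all terms with
$a\in\rho$. The remaining matrix is admissible, and its minimum $S^a$
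and minimizer $\bv^a$ do not depend on column $a$. The deleted terms
are positive semidefinite, and $\bv^a$ is a trial vector for
$\tilde\bA$. Therefore
\begin{equation}
0\leq\tilde S_l-S^a\leq
\sum_{\rho\ni a}\tilde\Lambda_\rho\,(\bv^a\cdot\bphi_\rho)^2.
\label{sandwich}
\end{equation}
The weights on the right add up to at most $p/d$, because $a$ has to be
among at most $p$ sampled indices. Given all the other columns, $\bv^a$
is fixed, while for each $\rho\ni a$ the entries of $\bphi_\rho$ are
independent fair signs. So \eqref{mart} and \eqref{apriori} give
$\|(\bv^a\cdot\bphi_\rho)^2\|_p\leq2p(1+1/\tau)$, and by the triangle
inequality
\[
\|\tilde S_l-S^a\|_p=\OO(p^2/d).
\]
Reveal the columns in turn, and let $X_a$ be the change in the
conditional mean of $\tilde S_l$ when column $a$ is revealed. The
conditional mean of $S^a$ does not change at this step, so
$\|X_a\|_p\leq2\|\tilde S_l-S^a\|_p$. Applying \eqref{mart} to the $d$
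differences $X_a$ yields
$\|\tilde S_l-\av{\tilde S_l}\|_p=\OO(p^{5/2}/\sqrt d)$. Taking the
maximum over the $N$ values of $l$ costs a factor of at most
$N^{1/p}\leq\sqrt e$ in this norm. Since $p=\OO(\ln N)$, this proves
\eqref{conc}.

It remains to find $\bar S$ and the $R_\rho$. Fix a mode $\rho$,
possibly $\circ$, write
$\bphi=\bphi_\rho=(\phi_0,\check\bphi)$, and define
\[
m_\rho(\tau)=N^{-1}\av{\bphi\T\bQ\bphi}.
\]
Because $|\bphi|^2=N$ and $\|\bQ\|\leq1/\tau$, this function and its
derivatives $m_\rho'=-N^{-1}\av{|\bQ\bphi|^2}$ and
$m_\rho''=2N^{-1}\av{\bphi\T\bQ^3\bphi}$ are $\OO(1)$. For the same
reason, $N^{-1}\sum_l(\bQ\bphi)_l^2$ and $N^{-1}\sum_l|(\bQ\bphi)_l|$
are $\OO(1)$ for every choice of inputs. Use the first identity in
\eqref{block}, average over which of the $N$ inputs is the test input,
and then apply \eqref{conc}:
\begin{align}
R_\rho&=\frac1N\sum_l\av{S_l^2(\bQ\bphi)_l^2}
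=-\bar S^2m_\rho'+\OO(\delta),
\label{second}\\
\av{\phi_0\,\bw\cdot\bphi}&=\frac1N\sum_l\av{S_l\,\phi_l(\bQ\bphi)_l}
=\bar Sm_\rho+\OO(\delta).
\label{first}
\end{align}
The first equality in \eqref{second} also shows that $R_\rho=\OO(1)$.

The left side of \eqref{first} can be calculated directly. We have
$\phi_0\,\bw\cdot\bphi=1-\phi_0\bk\T\bK^{-1}\check\bphi$, and by
\eqref{mercer} the average of $\phi_0\bk$ over $x^0$ is
$\Lambda_\rho\check\bphi$. (For $\rho=\circ$, average over the sign
$\phi_0$ instead.) By the second identity in \eqref{block},
\[
\av{\phi_0\,\bw\cdot\bphi}
=1-\Lambda_\rho\bigl[Nm_\rho-\av{(\bw\cdot\bphi)^2/S_0}\bigr]
=1-n\Lambda_\rho m_\rho+\OO(\Lambda_\rho).
\]
Comparing with \eqref{first}, and noting that
$\Lambda_\rho/(\bar S+n\Lambda_\rho)\leq1/n\leq\delta$, we find
\begin{equation}
m_\rho=\frac1{\bar S+n\Lambda_\rho}+\OO(\delta).
\label{m}
\end{equation}
Now average the identity $N^{-1}\tr\bQ\bA=1$. This gives
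$\tau m_\circ+\sum_\rho\Lambda_\rho m_\rho=1$ and hence, as
$\sum_\rho\Lambda_\rho=1$,
\[
F(\bar S)=1+\OO(\delta),\qquad\mbox{where}\quad
F(z)=\frac\tau z+\sum_\rho\frac{\Lambda_\rho}{z+n\Lambda_\rho}.
\]
Eq.~\eqref{kappa} says that $F(\kappa)=1$. Both $\bar S$ and $\kappa$
lie in $[\tau,\tau+1]$, the latter because
$F(\tau)\geq1\geq F(\tau+1)$. On this interval
$F'\leq-\tau/(\tau+1)^2$, so
\begin{equation}
\bar S=\kappa+\OO(\delta).
\label{Sbar}
\end{equation}

Finally we need $m_\rho'$. By \eqref{m} and \eqref{Sbar}, the function
$g(\tau)=m_\rho-1/(\kappa+n\Lambda_\rho)$ is $\OO(\delta)$ throughout
$[\sigma^2,\sigma^2+1]$. Writing \eqref{kappa} as
$\tau=\kappa-\sum_\rho\kappa\Lambda_\rho/(\kappa+n\Lambda_\rho)$ shows
that $d\tau/d\kappa=1-\gamma$, while from \eqref{gammaB}
\begin{equation}
\gamma\leq\sum_\rho\frac{\Lambda_\rho}{\kappa+n\Lambda_\rho}
=1-\frac\tau\kappa\leq\frac1{1+\tau},\qquad
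\Bigl|\frac{d\gamma}{d\kappa}\Bigr|\leq\frac{2\gamma}\kappa.
\label{gap}
\end{equation}
So $\kappa'=1/(1-\gamma)$ and
$\kappa''=(d\gamma/d\kappa)/(1-\gamma)^3$ are $\OO(1)$, and therefore
$g''=\OO(1)$. Taylor's theorem gives $g'(\sigma^2)=\OO(\delta/h+h)$ for
any $0<h\leq1$. If $\delta\leq1$, take $h=\sqrt\delta$ and insert the
result into \eqref{second} to get, at $\tau=\sigma^2$,
\[
R_\rho=\frac1{1-\gamma}\,\frac{\kappa^2}{(\kappa+n\Lambda_\rho)^2}
+\OO(\sqrt\delta).
\]
If $\delta>1$ this holds trivially, since $R_\rho$ and the main term
are both $\OO(1)$. In \eqref{modes} the main terms add up to
$(\sigma_*^2+B)/(1-\gamma)=\eps\LC+\sigma_*^2$. Together with
\eqref{Sbar}, this completes the proof of the following result.

\medskip\noindent
{\bf Theorem.} {\em For each $\sigma^2>0$ there is a constant $c$ such
that, for all $n,d\geq1$, every student covariance function of the form
\eqref{class}, and every teacher,}
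\begin{equation}
|\hat\eps-\hat\eps\LC|\leq c\,\delta,\qquad
|\eps-\eps\LC|\leq
c\,\Bigl(\sigma_*^2+\sum_\rho\Lambda^*_\rho\Bigr)\sqrt\delta,
\label{final}
\end{equation}
{\em with $\delta$ given by \eqref{delta}. For teachers of bounded mean
square and noise level, the approximations \eqref{LC} thus become exact
whenever $n\to\infty$ with $\ln n=o(d^{1/5})$, and in particular when
$n$ grows as any positive power of $d$.}

\section{Examples}
\label{sec:examples}

I now deduce the large-$d$ learning curves of~\cite{Sol01}. Fix $f$,
the two noise levels, and a GP teacher with covariance
$f^*(x\cdot x'/d)$, where $f^*(t)=\sum_s\lambda_s^*t^s$ has summable
coefficients $\lambda^*_s\geq0$. Put $f_L=\sum_{s\geq L}\lambda_s$ and
$f^*_L=\sum_{s\geq L}\lambda^*_s$. The $\binom ds$ eigenvalues with
$|\rho|=s$ have a common value $\Lambda_s$. As $d\to\infty$, the
probability that the sampling rule repeats an index tends to zero, so
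\[
\sum_s\Bigl|\binom ds\Lambda_s-\lambda_s\Bigr|\to0,
\]
and likewise for the teacher. In \eqref{kappa} and \eqref{gammaB} these
block weights multiply bounded factors, and limits can therefore be
taken block by block.

Consider first learning stage $L\geq1$, where
$n/\binom dL\to\alpha\in(0,\infty)$. Suppose that the student can
represent what is to be learned: $\lambda_L>0$, and $\lambda_s>0$ for
each $s<L$ with $\lambda_s^*>0$. (This is implicit in~\cite{Sol01}; the
theorem itself does not need it.) A block with $s<L$ then drops out,
because either $n\Lambda_s\to\infty$ or both its weights tend to zero.
For $s>L$ we have $n\Lambda_s\leq n/\binom ds\to0$, and finally
$n\Lambda_L\to\alpha\lambda_L$. By \eqref{kappa}, every limit point $u$
of $\kappa/\lambda_L$ solves
\begin{equation}
\frac{\tilde\sigma^2}u+\frac1{u+\alpha}=1,\qquad
\tilde\sigma^2=\frac{\sigma^2+f_{L+1}}{\lambda_L}.
\label{u}
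\end{equation}
This has a unique positive root, which lies in
$[\tilde\sigma^2,\tilde\sigma^2+1]$. Hence $\kappa\to\lambda_Lu$,
$B\to f^*_{L+1}+\lambda^*_Lu^2/(u+\alpha)^2$, and
$\gamma\to\alpha/(u+\alpha)^2$, which is below 1 by \eqref{gap}. The
theorem now gives the limit of the true learning curve,
\begin{equation}
\lim_{d\to\infty}\eps=f^*_{L+1}+
\frac{\lambda^*_Lu^2+\alpha(\sigma_*^2+f^*_{L+1})}{(u+\alpha)^2-\alpha}.
\label{stage}
\end{equation}
For $\lambda_L^*>0$ this equals $f^*_{L+1}+\lambda^*_Lr(\alpha)$, with
\[
r(\alpha)=\frac{u^2+\alpha\tilde\sigma_*^2}{(u+\alpha)^2-\alpha},\qquad
\tilde\sigma_*^2=\frac{\sigma_*^2+f^*_{L+1}}{\lambda^*_L}.
\]
The special case $f(t)=f^*(t)=t$, $L=1$ identifies $r$ as the learning
curve of a linear perceptron with noise levels $\tilde\sigma^2$ and
$\tilde\sigma_*^2$. Every stage is thus a rescaled perceptron problem,
as stated in~\cite{Sol01}.

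The plateaux can be read off in the same way. Since $u$ stays in a
fixed interval, \eqref{stage} tends to $f^*_L$ for $\alpha\to0$, and
for large $\alpha$ it equals
\begin{equation}
f^*_{L+1}+(\sigma_*^2+f^*_{L+1})\,\alpha^{-1}+\OO(\alpha^{-2}),
\label{universal}
\end{equation}
where only the remainder depends on the student. Between stages, when
$n/d^L\to\infty$ and $n/d^{L+1}\to0$, block $L$ drops out as well. Then
$\gamma\to0$ and $B\to f^*_{L+1}$, so $\eps\to f^*_{L+1}$. This last
statement includes $L=0$.\footnote{Stage $L=0$ itself has bounded $n$,
and there \eqref{LC} is not exact: for $f\equiv1$ one has
$\hat\eps=\sigma^2/(\sigma^2+n)$, but $\hat\eps\LC=\kappa/(\kappa+n)$
with $\kappa>\sigma^2$. So the condition $n\to\infty$ is necessary. The
asymptote \eqref{universal} does hold at this stage, with $\alpha=n$.
For fixed $n$ and $d\to\infty$, the overlaps $x^l\cdot x^m/d$ with
$l\neq m$ tend to zero in probability. Each entry of $\bK^{-1}\bk$
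then tends to $q=\lambda_0/(\sigma^2+f_1+n\lambda_0)$, and by bounded
convergence
$\eps\to f_1^*+\lambda_0^*(1-nq)^2+(\sigma_*^2+f_1^*)nq^2$.}

As a second example, consider over-fitting. Take a teacher with all
$\lambda_s^*>0$, such as RBF or OU, so that $\tilde\sigma_*^2>0$ at
every stage. At $\alpha=1$, eq.~\eqref{u} gives
\[
\tilde\sigma^2=\frac{u^2}{1+u},\qquad
r(1)=\frac{u^2+\tilde\sigma_*^2}{u^2+2u},
\]
so $r(1)\to\infty$ as $\tilde\sigma^2\to0$. An RBF student has
$\lambda_s=e^{-b}b^s/s!$ and thus $f_{L+1}/\lambda_L\leq e^b-1$. Given
any $J$, we can therefore choose first $b$ and then $\sigma^2$ so small
that $r(1)>1$ at each of the stages $L=1,\ldots,J$. Since $r$ tends to
1 for $\alpha\to0$ and to 0 for $\alpha\to\infty$, each of these stages
has values $\alpha_-<1<\alpha_+$ with $r(\alpha_\pm)<r(1)$. By
\eqref{stage}, for all large $d$ the true error at $n=\binom dL$
exceeds that at both $n=\lfloor\alpha_\pm\binom dL\rfloor$. These $J$
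ranges of $n$ are eventually disjoint, so the learning curve has at
least $J$ local maxima.

To summarize, the exactness of the mismatched learning curve formula
for large input dimension comes down to the fact that no single input
component has much effect on the posterior variance. The
one-dimensional predictions of~\cite{Sol01}, which are put forward
there as approximations, are not covered by this argument. Nor have I
tried to optimize the rate in \eqref{final}. It would be interesting to
know whether relative error bounds and the limit $\sigma^2\to0$, which
are treated in~\cite{MisSae24} under further assumptions, can be
reached by equally elementary means.

\end{document}
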